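# Stability selection after screening on the same data: error control for Gaussian designs and the cost of time interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ultra-high dimensional data are often screened once, from $p$ variables down to $d$, and then passed to stability selection. Screening makes complementary half-samples dependent, so the usual false positive bound loses its proof. We determine how much of the bound survives.

For Gaussian covariates with arbitrary correlation, we prove a finite-sample bound for every base selector, provided each screening outcome is a convex event in linear marginal statistics. Consider covariance screening with independent standard normal inactive covariates, $o(d)$ active ones, and a symmetric selector that picks at most $q$ variables. With many random splits and vanishing leverages, the expected number of false positives at frequency threshold $\pi$ is at most $(1+o(1))q^2/\{(2\pi-1)^2d\}$, however large $p$ is.

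Time interactions change the answer. For independent standard normal inactive covariates screened by a chi-squared statistic with a fixed number $r$ of degrees of freedom, the worst-case inflation over $q^2/d$ has exact order $\{\log(p/d)\}^{(r-1)/2}$, when $p/d$ is large and $d$ is not too small. Finally, for likelihood screening in a linear mixed model followed by the LASSO, we exhibit a null model in which $q$ noise variables have selection frequencies tending to one.

**Keywords:** False positives, interactions, linear mixed models, longitudinal analysis, stability selection, variable screening

## 1 Introduction

When covariates greatly outnumber subjects, variable selection is commonly done in two steps. A marginal screen first reduces the number of candidates from $p$ to $d$, and a penalized regression is then fitted to the survivors [1]. Sure screening theory says when the first step keeps all active variables. Because $d$ is chosen generously, most survivors are inactive, and the second step has to remove them.

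Bratsberg, Ghosh and Thoresen [2] developed this approach for longitudinal data. They rank each covariate by the maximized likelihood of a linear mixed model containing its main effect and its interactions with time. To control false positives, they recommend a hard cutoff followed by penalized regression with stability selection. In their data analysis, screening is done once and the same subjects are then resampled. They state no error bound for the combined procedure.

Stability selection, due to Meinshausen and Bühlmann [3], reports the variables that a base selector picks in at least a fraction $\pi>1/2$ of half-samples. Shah and Samworth [4] showed that, with complementary pairs of half-samples, a variable with selection probability $\theta$ is reported with probability at most $\theta^2/(2\pi-1)$. If $q$ out of $d$ exchangeable inactive variables are picked each time, the expected number of false positives is therefore at most

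$$\frac{q^2}{(2\pi-1)d}.\tag{1}$$

Both proofs use the independence of complementary half-samples. This fails after screening, because every surviving noise variable was chosen for its apparent association in the very data being resampled. The corresponding bias of cross-validation is well known [5].

The usual way around such problems is to screen on separate subjects [6, 7]. Recent work on mixed models [8] and biomarker selection [9] does the same. Filtering is harmless when the filter is independent of the later test statistic under the null [10], which is not the case here. Selective inference conditions on the screening event and adjusts particular tests. That event is polyhedral for marginal screening [11] and quadratic for groups of variables [12]. One can also repeat the screening in every half-sample, which is a different and more expensive procedure. We know of no result on whether a bound like (1) holds when the screening is done once.

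We give the following answers.

1. **Convex screening preserves the quadratic bound.** For Gaussian inactive covariates and sufficiently many balanced splits, a bound close to $\theta^2/(2\pi-1)^2$ holds conditionally on the screening outcome (Theorem 1). The response model, the correlations, the dimension and the base selector are unrestricted. Under symmetry assumptions, this gives an analogue of (1) (Theorem 2).
2. **Each further degree of freedom has a cost.** For independent standard normal inactive covariates and chi-squared screening with $r$ degrees of freedom at threshold $t^2$, the worst-case inflation has exact order $t^{r-1}$, provided at least $t^r$ inactive variables are retained (Theorem 3). Each time interaction thus costs a factor of order $\sqrt{\log(p/d)}$.
3. **The failure occurs for standard methods.** After the likelihood screening of [2] in a Gaussian null model, with $q$ and $d$ fixed and $p\to\infty$, the LASSO picks the same $q$ noise variables in almost every half-sample (Theorem 4).

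The proofs use several known ideas. Writing a half-sample statistic as the full statistic plus noise is familiar from randomized data splitting [13]. Our main tools are the entropic Brascamp–Lieb inequality [14] and hypercontractivity of Hamilton–Jacobi equations [15]. The fact that Gaussian noise contracts information under a logarithmic Sobolev inequality also underlies the analysis of proximal samplers [16].

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The identity matrix is $\mathbb I$. The positive constants $c_r$ and $C_r$ depend only on $r$ and may change between occurrences.

## 2 Models and Methods

We observe an even number $n$ of subjects. Subject $i$ has a response $y_i\in\mathbb R^m$ and baseline covariates $x_{i1},\dots,x_{ip}$. The motivating model is

$$y_i=\tau+\sum_{k=1}^p x_{ik}D\beta_k+e_i,\qquad e_i\sim\mathcal N(0,V).\tag{2}$$

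The invertible $m\times m$ matrix $D$ consists of a column of ones and $m-1$ time dummies, so $\beta_k$ holds a main effect and $m-1$ interactions. The matrix $V$ accounts for random effects and measurement error. The active set is $\mathcal B=\{k:\beta_k\ne0\}$, of size $s$.

Only Theorem 4 needs model (2). Elsewhere we condition on the $\sigma$-field $\mathcal F$ generated by the responses, the active covariates, any adjustment variables, and the splits into half-samples. We write $x_k\in\mathbb R^n$ for the $k$th covariate and $X_0$ for the matrix of inactive covariates. Conditions A.1–A.6 are collected in Appendix A, and proofs are in Appendix B.

### 2.1 Screening followed by stability selection

Let $H$ be an $\mathcal F$-measurable $n\times r$ matrix with orthonormal columns, and define the marginal statistics

$$T_k=H^\top x_k\in\mathbb R^r.$$

A screening rule retains a set $\widehat{\mathcal B}$ of $d<p$ variables. Of these, $d_0\ge d-s$ are inactive. We consider two kinds of rule.

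*Directional screening* uses distinct unit vectors $v_1,\dots,v_L$. It retains the $d$ variables with the largest $\max_jv_j^\top T_k$, and labels each by its maximizing index $j$. Ties are broken by index. When $r=1$, the directions are $\pm1$ and $H$ is the normalized centred response, we call this *covariance screening*. It is the rule of [1] for covariates of known unit variance.

*Chi-squared screening* retains the $d$ variables with the largest $\|T_k\|$. Suppose that $H$ spans the columns of the centred response matrix, so that $r=m$. The likelihood ratio statistic for covariate $k$ in the marginal version of (2), with unstructured covariance, is

$$-n\log\left(1-\|T_k\|^2/\|x_k-\bar x_k\mathbf 1\|^2\right).$$

Chi-squared screening is therefore likelihood screening with the sample variances of the covariates replaced by a common known value.

We call a rule **convex** if it has an outcome $O$, with finitely many values, such that $O$ determines $\widehat{\mathcal B}$ and, given $\mathcal F$, each event $\{O=o\}$ equals $\{H^\top X_0\in K_o\}$ for a convex set $K_o$. Directional screening is convex, because its retained set and labels are described by linear inequalities. For $r\ge2$, chi-squared screening instead places each retained statistic outside a ball.

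After screening, the subjects are split $B$ times into complementary halves $I_b$ and $I_b^c$. A base selector returns a set $\widehat S(I)\subset\widehat{\mathcal B}$ from half-sample $I$. The selection frequencies and the number of false positives at threshold $\pi\in(1/2,1]$ are

$$\widehat\Pi_k=\frac1{2B}\sum_{b=1}^B\left[1\{k\in\widehat S(I_b)\}+1\{k\in\widehat S(I_b^c)\}\right],\qquad F=\#\{k\notin\mathcal B:\widehat\Pi_k\ge\pi\}.$$

Let $J_b$ be the diagonal indicator matrix of $I_b$, and put

$$G_b=H^\top J_bH,\qquad S_b=(G_b^{-1}-\mathbb I)^{1/2},\qquad W_b=(J_bH-HG_b)\{G_b(\mathbb I-G_b)\}^{-1/2}.$$

We assume that the eigenvalues of $G_b$ lie in $(0,1)$. The columns of $W_b$ are then orthonormal and orthogonal to $H$. The two half-sample versions of $T_k$ are

$$G_b^{-1}H^\top J_bx_k=T_k+S_bW_b^\top x_k,\qquad(\mathbb I-G_b)^{-1}H^\top(\mathbb I-J_b)x_k=T_k-S_b^{-1}W_b^\top x_k.\tag{3}$$

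**An illustrative example.** The classical argument breaks down even for covariance screening. Let all covariates be inactive and independent standard normal. Fix $n,d,q$ with $d-q$ even, and let $p\to\infty$. The retained values $|T_k|$ tend to infinity and differ from each other by $o_P(1)$. By (3), complementary halves therefore rank the retained variables in exactly opposite orders, with probability tending to one.

A selector that takes the middle $q$ ranks then makes the same choice in both halves. A retained variable is picked twice with probability tending to $q/d$, whereas independence would give $(q/d)^2$. Any valid argument must therefore use several splits together. $\square$

### 2.2 Error control properties

Two observable numbers describe the splits:

$$\epsilon=\max_b\|S_b-S_b^{-1}\|,\qquad \eta=\Big\|\frac1B\sum_{b=1}^BW_bW_b^\top\Big\|.$$

The first measures imbalance between the halves. The second measures how much the splits resemble each other.

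**Proposition 1.** *Let $h$ be the largest diagonal entry of $HH^\top$, and draw the splits uniformly and independently, given $H$. If $h\log(2rB)\to0$, then*

$$\epsilon=O_P\big(\sqrt{h\log(2rB)}\big),\qquad\eta=O_P\big(h+B^{-1}\log n\big).$$

Our main result is a conditional counterpart of the inequality of Shah and Samworth.

**Theorem 1.** *Assume Conditions A.1 (Gaussian inactive covariates) and A.4 (half-sample selector). Let the screening rule be convex and let $\epsilon\le1$. Suppose that $k\notin\mathcal B$ and that $\theta\in(0,1]$ satisfies*

$$\mathrm E(\widehat\Pi_k\mid\mathcal F,O)\le\theta,\qquad \eta\log(1/\theta)<(2\pi-1)^2.$$

*Then*

$$\Pr(\widehat\Pi_k\ge\pi\mid\mathcal F,O)\le\frac{\theta^{2-\epsilon}}{\big\{2\pi-1-\sqrt{\eta\log(1/\theta)}\big\}^2}.\tag{4}$$

The bound does not involve $p$, $d$, the covariance of the covariates, or the probability of the screening outcome. The selector need not be monotone or continuous.

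The limiting constant $(2\pi-1)^{-2}$ cannot be improved in this generality, even without screening. Suppose that a fraction $2\pi-1$ of the splits separate subjects 1 and 2. This can be arranged by exchanging at most two subjects in each random split, which keeps $\epsilon$ and $\eta$ small when $h$ is small. Select $k$ when the half-sample contains at least one of these two subjects and each one present has $x_{ik}$ in its upper tail of probability $u$. Then $\Pr(\widehat\Pi_k\ge\pi)\ge u^2$, while $\mathrm E\widehat\Pi_k=(2\pi-1)u+O(u^2)$.

To count false positives, define

$$\Gamma=\frac{d^{\epsilon}}{\big(2\pi-1-\sqrt{\eta\log d}\big)^2}.$$

If $H$ spans the centred responses and these are i.i.d. Gaussian with $m$ fixed, then $h=O_P(n^{-1}\log n)$. Taking, for example, $d\le n$ and $B=n$, Proposition 1 gives $\Gamma\to(2\pi-1)^{-2}$ in probability.

**Theorem 2.** *Assume Conditions A.4–A.6, so that in particular the selector treats inactive variables symmetrically and picks at most $q$ variables.*

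*(a) Use directional screening, with exchangeable Gaussian inactive covariates (Condition A.2). Let $d_j$ be the number of retained inactive variables with label $j$. Let $q_j$ be the sum of $\mathrm E(\widehat\Pi_k\mid\mathcal F,O)$ over these variables. Then*

$$\mathrm E(F\mid\mathcal F,O)\le\Gamma\Big(\sum_{j:d_j>0}\frac{q_j^2}{d_j}+\frac1d\Big).\tag{5}$$

*(b) Use covariance screening, with independent standard normal inactive covariates (Condition A.3) and $s<d$. If the selector is also unaffected by changing the sign of a covariate, then*

$$\mathrm E(F\mid\mathcal F)\le\Gamma\,\frac{q^2}{d-s}.$$

In the setting of (b), reusing the data thus costs asymptotically at most one further factor $(2\pi-1)^{-1}$. For example, the threshold $0.9$ has the guarantee that (1) assigns to the threshold $0.82$.

## 3 Screening with time interactions

### 3.1 Threshold value

With one degree of freedom, the retained noise variables look alike up to sign, since their statistics lie just above the threshold. With several degrees of freedom, each also has a direction, namely its spurious time profile. Screening makes this profile strong enough to be seen in every half-sample. The next theorem gives the exact order of the resulting loss.

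**Theorem 3.** *Assume Conditions A.3, A.4 and A.6, and use chi-squared screening. Let $t$ be the largest value of $\|T_k\|$ among the discarded variables. The selector and $q$ may depend on $t$. On the event $1\le t\le d_0^{1/r}$, the following hold.*

*(a) Every selector satisfying Condition A.5 has*

$$\mathrm E(F\mid\mathcal F,t,d_0)\le C_r\,\Gamma\,t^{r-1}\frac{q^2}{d_0}.$$

*(b) If $\mathcal B=\emptyset$ and $\pi<1$, there are a value of $q$ and a selector satisfying Condition A.5 for which*

$$\mathrm E(F\mid\mathcal F,t)\ge c_{r,\pi}\,t^{r-1}\frac{q^2}{d},$$

*where $c_{r,\pi}>0$ depends only on $r$ and $\pi$.*

If $r$ is fixed, $s\le d/2$ and $p/d\to\infty$, the chi-squared tail gives $t^2/\{2\log(p/d)\}\to1$ in probability. For bounded $\Gamma$, the worst-case inflation therefore has order $\{\log(p/d)\}^{(r-1)/2}$. In model (2), $r-1$ is the number of time interactions per covariate.

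Theorem 2(a) shows how to avoid this loss. One can screen with a few fixed time profiles $v_j$, and limit the selections from each label in proportion to the number of retained variables with that label. If every label holds many more than $s$ variables, (5) is approximately $\Gamma(q^2+1)/d$.

### 3.2 Likelihood screening followed by penalized regression

The selector in Theorem 3(b) is built for the purpose. We now show that ordinary methods also fail, with the variance components estimated separately in each marginal model as in [2].

Let $\mathcal V$ be a family of working covariance matrices that contains $V$ and is closed in the positive definite cone. It may be a random intercept, random slope or unstructured family. For each $k$, fit (2) with covariate $k$ alone by maximum likelihood over $\mathcal V$. Retain the $d$ variables with the largest likelihoods.

On a half-sample $I$, take a consistent estimator $\widehat V$ of $V$ and minimize

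$$\frac1n\sum_{i\in I}\Big\|\widehat V^{-1/2}\Big(y_i-\tau-\sum_{k\in\widehat{\mathcal B}}x_{ik}D\beta_k\Big)\Big\|^2+\sum_{k,j}P_\lambda(|\beta_{kj}|).\tag{6}$$

Here $P_\lambda$ is the LASSO penalty, or the SCAD penalty with a shape parameter $a$ such that $(a-1)\lambda_{\min}(D^\top V^{-1}D)>1$. Select the first $q$ variables to obtain a nonzero coefficient as $\lambda$ decreases.

**Theorem 4.** *In model (2), let $m\ge2$ and $\mathcal B=\emptyset$, with independent subjects and independent standard normal covariates that are independent of the errors. Fix $m$, $V$, $1\le q<d$ and $\pi\in(1/2,1)$. Let $n,p\to\infty$ with $(\log p)^3=o(n)$. Use any number of uniformly random splits, drawn independently of the data.*

*For the procedure above, there are $q$ inactive variables whose selection frequencies tend to one in probability. Consequently $\mathrm EF\to q$.*

Stability selection then removes none of the base selector's false positives. The ratio of $\mathrm EF$ to (1) tends to $(2\pi-1)d/q$, which can be arbitrarily large.

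## 4 Discussion

Whether stability selection can follow screening on the same data depends on the shape of the screening event. For Gaussian covariates, convex events preserve the quadratic error bound, even though complementary halves may be almost perfectly dependent. Joint screening of main effects and time interactions does not preserve it. Longitudinal analyses can allow for the factor in Theorem 3, use the stratified bound (5), or repeat the screening in each half-sample.

Theorems 1–3 use statistics that are linear in the covariates, so they do not directly cover division by sample standard deviations. A small randomization handles this when the inactive covariates are normal, mutually independent and independent of $\mathcal F$. Replace $x_k$ by

$$\chi_k\frac{x_k-\bar x_k\mathbf 1}{\|x_k-\bar x_k\mathbf 1\|}+\zeta_k\frac{\mathbf 1}{\sqrt n},$$

with independent $\chi_k\sim\chi_{n-1}$ and $\zeta_k\sim\mathcal N(0,1)$. Condition A.3 then holds exactly, whatever the unknown means and variances. The screening correlations are perturbed by a relative amount of order $n^{-1/2}$, and a selector that standardizes within each half-sample is unchanged. Independent inactive covariates with other marginal distributions can likewise be replaced by fresh normal samples having the same ranks, with ties broken at random.

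Several questions remain open. We have not treated time-varying covariates, iterative screening, or penalties chosen by cross-validation on the full sample. We do not know whether $(2\pi-1)^{-2}$ can be replaced by $(2\pi-1)^{-1}$ in Theorem 2(b). The constants in Theorem 3 are not explicit, and Theorem 4 is asymptotic. Neither quantifies the error in a study as small as the one analysed in [2].

## A Regularity conditions for error control

- **A.1** Given $\mathcal F$, the rows of $X_0$ are independent $\mathcal N(\mu_i,\Sigma)$. The $\mu_i$ and $\Sigma$ are arbitrary and may depend on $\mathcal F$.
- **A.2** Condition A.1 holds, $\Sigma$ is positive definite, and the columns of $X_0$ are exchangeable given $\mathcal F$.
- **A.3** Given $\mathcal F$, the entries of $X_0$ are independent $\mathcal N(0,1)$.
- **A.4** The set $\widehat S(I)$ is a measurable function of $\mathcal F$, the screening outcome, $I$, and the rows in $I$ of the retained covariates. It may also use a random seed, drawn independently for each half-sample. For chi-squared screening, the outcome is $(\widehat{\mathcal B},t)$.
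- **A.5** We have $|\widehat S(I)|\le q$, where $q\ge1$. Permuting the inactive covariates permutes $\widehat S(I)$ accordingly, in distribution over the seed.
- **A.6** We have $\epsilon\le1$ and $\eta\log d<(2\pi-1)^2$.

Condition A.1 holds for independent subjects with jointly Gaussian covariates whenever the response depends on the covariates only through the active ones. This includes generalized linear mixed models. Condition A.2 allows equicorrelated designs, as in Example 4 of [2]. Conditions A.2 and A.5 play the role of the exchangeability assumption in [3]. Condition A.6 can be checked from the data.

## B Proofs

### B.1 Proof of Proposition 1

Let $h_i^\top$ be row $i$ of $H$. Put $E_b=2J_b-\mathbb I$ and $x=\max_b\|2G_b-\mathbb I\|$. Then $\epsilon=2x/\sqrt{1-x^2}$.

Generate a split by pairing the subjects at random and assigning each pair by a fair coin. Given the pairing, $2G_b-\mathbb I=H^\top E_bH$ is a Rademacher series with coefficients $h_ih_i^\top-h_{i'}h_{i'}^\top$. The squares of these coefficients sum to at most $2h\mathbb I$. By [18, Theorem 4.1.1],

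$$\Pr(x\ge u)\le2rB\exp\{-u^2/(4h)\},$$

which proves the first claim.

With $P=\mathbb I-HH^\top$, we have $J_bH-HG_b=PE_bH/2$. Hence

$$\eta\le(1-x^2)^{-1}\Big\|\frac1B\sum_bE_bHH^\top E_b\Big\|.$$

Each summand is a projection, with mean

$$\frac n{n-1}\operatorname{diag}(HH^\top)-\frac1{n-1}HH^\top\preceq2h\mathbb I.$$

The matrix Chernoff bound [18, Theorem 5.1.1] shows that the norm of the average has expectation at most $2(e-1)h+B^{-1}\log n$. $\square$

### B.2 Proof of Theorem 1

A probability measure $\nu$ satisfies $\mathrm{LSI}(c)$ if $\mathrm{Ent}_\nu(g^2)\le2c\int\|\nabla g\|^2d\nu$ for all locally Lipschitz $g$. We use three known facts.

**(F1)** A standard Gaussian measure conditioned on a convex set of positive measure satisfies $\mathrm{LSI}(1)$. The uniform measure on a unit cube satisfies $\mathrm{LSI}(c)$ with an absolute constant $c$. Products preserve the constant, and an $L$-Lipschitz map multiplies it by at most $L^2$. Reweighting by a positive function multiplies it by at most the ratio of that function's supremum to its infimum. See [17, Chapter 5].

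**(F2)** Let $\nu$ be absolutely continuous and satisfy $\mathrm{LSI}(1)$. For bounded measurable $\Theta\ge0$ and $u>0$, put $\Psi(t)=\inf_\delta\Theta(t+\delta)e^{\|\delta\|^2/(2u)}$. Then

$$\|\Psi\|_{L^{1+u}(\nu)}\le\|\Theta\|_{L^1(\nu)}.$$

This is [15, Theorem 2.1], applied to $\log(\Theta+c)$ with $c\downarrow0$.

**(F3)** Let $P_1,\dots,P_B$ be orthogonal projections with $B^{-1}\sum_bP_b\preceq\eta\mathbb I$. If $N$ is standard Gaussian and $Y$ is any random vector, then

$$\frac1B\sum_b\mathrm{KL}(P_bY\,\|\,P_bN)\le\eta\,\mathrm{KL}(Y\,\|\,N).$$

This is the geometric Brascamp–Lieb inequality in entropic form [14]. The usual statement assumes equality in the matrix condition, which can be arranged by adding weighted rank-one projections.

We prove a slightly more general statement, which is also needed for Theorem 3.

**Lemma 1.** *Let $Z$ be a standard Gaussian matrix with $n$ rows, conditioned on $T=H^\top Z\in K$, an event of positive probability. Suppose that the conditional law $\nu$ of $T$ satisfies $\mathrm{LSI}(1)$. Let $f_{b1}$ and $f_{b2}$ be $\{0,1\}$-valued functions of the rows in $I_b$ and $I_b^c$, respectively, and let $\Pi$ be their average.*

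*If $\epsilon\le1$, $\mathrm E\Pi\le\theta\le1$ and $\eta\log(1/\theta)<(2\pi-1)^2$, then $\Pr(\Pi\ge\pi)$ is at most the right side of (4).*

**Proof.** Put $A=\{\Pi\ge\pi\}$, $\alpha=\Pr(A)$ and $\gamma=1-\epsilon/2$. We use $\epsilon$ only as an upper bound, so we may assume that $\epsilon>0$ and obtain the case $\epsilon=0$ as a limit.

*Step 1: conditional independence.* Fix $b$ and put $\xi_b=W_b^\top Z$. The columns of $H$ and $W_b$ span the same space as those of $J_bH$ and $(\mathbb I-J_b)H$.

Regress the rows of $Z$ in each half on the corresponding rows of $H$. By (3), the two coefficient matrices are $T+S_b\xi_b$ and $T-S_b^{-1}\xi_b$. The two residual matrices, $\xi_b$ and $T$ come from mutually orthogonal projections of $Z$. They are therefore independent, also after conditioning on $T\in K$.

Integrating out the residuals gives functions $\phi_{b1},\phi_{b2}$ with values in $[0,1]$ such that

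$$\mathrm E(f_{b1}f_{b2}\mid T=t,\xi_b=\xi)=\phi_{b1}(t+S_b\xi)\,\phi_{b2}(t-S_b^{-1}\xi)=:g_b(t,\xi).$$

From now on $\xi$ is a standard Gaussian matrix. For every $t$, define

$$\Theta_{b1}(t)=\mathrm E\phi_{b1}(t+S_b\xi),\qquad\Theta_{b2}(t)=\mathrm E\phi_{b2}(t-S_b^{-1}\xi),$$

and let $\Theta$ be the average of these $2B$ functions. Then $\int\Theta\,d\nu=\mathrm E\Pi\le\theta$.

*Step 2: $A$ is nearly independent of a typical $\xi_b$.* Put $a(t)=\Pr(A\mid T=t)$ and $a_b(t,\xi)=\Pr(A\mid T=t,\xi_b=\xi)$, and suppose that $a(t)>0$.

Given $T=t$, conditioning on $A$ changes the law of $(\mathbb I-HH^\top)Z$ by relative entropy $\log\{1/a(t)\}$. It gives $\xi_b$ the density $a_b(t,\cdot)/a(t)$ with respect to its Gaussian law. Apply (F3) to the projections $Z\mapsto W_bW_b^\top Z$, followed by the inequalities of Pinsker and Jensen. This gives

$$\frac1B\sum_b\mathrm E\{a_b(t,\xi)-a(t)\}_+\le a(t)\sqrt{\tfrac\eta2\log\{1/a(t)\}}.$$

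On $A$, the average of $f_{b1}f_{b2}$ is at least $2\pi-1$. Hence $(2\pi-1)a(t)\le B^{-1}\sum_b\mathrm E\min\{a_b(t,\xi),g_b(t,\xi)\}$. Since $\min(a_b,g_b)\le\sqrt{ag_b}+(a_b-a)_+$, we obtain

$$(2\pi-1)a(t)\le\sqrt{a(t)}\,\frac1B\sum_b\mathrm E\sqrt{g_b(t,\xi)}+a(t)\sqrt{\tfrac\eta2\log\{1/a(t)\}}.\tag{7}$$

This also holds trivially when $a(t)=0$.

*Step 3: shifting both halves.* For a matrix $\delta$ of the same size as $t$, define

$$\ell_1=\exp\{\langle S_b^{-1}\delta,\xi\rangle-\tfrac12\|S_b^{-1}\delta\|_F^2\},\qquad \ell_2=\exp\{-\langle S_b\delta,\xi\rangle-\tfrac12\|S_b\delta\|_F^2\}.$$

A Gaussian change of mean gives

$$\mathrm E\{\phi_{b1}(t+S_b\xi)\ell_1\}=\Theta_{b1}(t+\delta),\qquad\mathrm E\{\phi_{b2}(t-S_b^{-1}\xi)\ell_2\}=\Theta_{b2}(t+\delta).$$

The noise enters the halves with opposite signs, so the random parts of $\ell_1$ and $\ell_2$ nearly cancel. With $w=(S_b^{-1}-S_b)\delta$,

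$$\ell_1\ell_2=\exp\{\langle w,\xi\rangle-\tfrac12\|w\|_F^2-\|\delta\|_F^2\},\qquad\|w\|_F\le\epsilon\|\delta\|_F.$$

Put $\kappa=\gamma/\{2(1-\gamma)\}\le1/\epsilon$. Use $\sqrt{g_b}\le g_b^{\gamma/2}$ and Hölder's inequality with exponents $2/\gamma$, $2/\gamma$ and $1/(1-\gamma)$. Then

$$\begin{aligned}\mathrm E\sqrt{g_b(t,\xi)}&\le\{\Theta_{b1}(t+\delta)\Theta_{b2}(t+\delta)\}^{\gamma/2}\{\mathrm E(\ell_1\ell_2)^{-\kappa}\}^{1-\gamma}\\&=\{\Theta_{b1}(t+\delta)\Theta_{b2}(t+\delta)\}^{\gamma/2}\exp\Big[\frac\gamma2\Big\{\|\delta\|_F^2+\frac{1+\kappa}2\|w\|_F^2\Big\}\Big].\end{aligned}$$

Here $(1+\kappa)\epsilon^2/2\le\epsilon$. Average over $b$, using the arithmetic–geometric mean inequality and concavity of $x^\gamma$, and then minimize over $\delta$. We find

$$\frac1B\sum_b\mathrm E\sqrt{g_b(t,\xi)}\le\Psi(t)^\gamma,\qquad\Psi(t)=\inf_\delta\Theta(t+\delta)e^{(1+\epsilon)\|\delta\|_F^2/2}.\tag{8}$$

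*Step 4: integrating over $T$.* Since $2\gamma=2-\epsilon\le1+1/(1+\epsilon)$, fact (F2) gives $\|\Psi^\gamma\|_{L^2(\nu)}\le\theta^\gamma$. Insert (8) into (7) and integrate. By Cauchy–Schwarz and concavity of $x\log(1/x)$,

$$(2\pi-1)\alpha\le\sqrt\alpha\,\theta^\gamma+\alpha\sqrt{\tfrac\eta2\log(1/\alpha)}.$$

If $\alpha\le\theta^2$, the claim is immediate. Otherwise $\log(1/\alpha)\le2\log(1/\theta)$, and rearranging proves it. $\square$

To prove Theorem 1, condition on $\mathcal F$ and write $X_0=M+Z\Sigma^{1/2}$, where $M$ is fixed and $Z$ is standard Gaussian. Represent the seeds by additional columns of $Z$, one for each half-sample. The event $\{O=o\}$ restricts $H^\top Z$ to an affine preimage of $K_o$, which is convex. By (F1) and Condition A.4, Lemma 1 applies to the selection indicators of variable $k$. $\square$

### B.3 Proof of Theorem 2

For $1/d\le\theta\le1$, Condition A.6 makes Theorem 1 applicable, and the right side of (4) is at most $\Gamma\theta^2$.

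For (a), ties involving inactive variables have probability zero. The conditional law given $(\mathcal F,O)$ is therefore invariant under permutations of the retained inactive variables that share a label. By Condition A.5, each one with label $j$ has conditional mean frequency $q_j/d_j$. Take $\theta=\max(q_j/d_j,1/d)$. The contribution of label $j$ to $\mathrm E(F\mid\mathcal F,O)$ is at most

$$\Gamma\left(q_j^2/d_j+d_j/d^2\right).\tag{9}$$

Summing over $j$ proves (5).

For (b), change the signs of the retained inactive columns so that all their statistics are positive. This does not affect the selector, and the resulting columns are conditionally exchangeable. Each has mean frequency at most $\theta=\min(1,q/d_0)\ge1/d$. Hence $\mathrm E(F\mid\mathcal F,O)\le\Gamma q^2/d_0\le\Gamma q^2/(d-s)$. $\square$

### B.4 Proof of Theorem 3

We first divide the exterior of a ball into cells to which Lemma 1 applies. Let $\nu_t$ be the law of $N\sim\mathcal N(0,\mathbb I_r)$ given $\|N\|\ge t$. Under $\nu_t$, the direction is uniform and independent of the radius. The hazard rate of the $\chi_r$ distribution at $\rho\ge1$ lies between $c_r\rho$ and $C_r\rho$.

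**Lemma 2.** *For $t\ge1$, the set $\{z:\|z\|\ge t\}$ can be partitioned, up to a null set, into cells of $\nu_t$-probability at least $c_rt^{1-r}$, such that $\nu_t$ conditioned on each cell satisfies $\mathrm{LSI}(1)$.*

**Proof.** For $r=1$, take the two half-lines. For $r\ge2$, let $M=\lceil\Lambda t\rceil$, where $\Lambda\ge r$ will depend only on $r$. Divide each facet of $[-1,1]^r$ into $M^{r-1}$ equal cubes.

Fix one such cube $Q$. Put $u(w)=w/\|w\|$ for $w\in Q$, and let $v$ be the value of $u$ at the centre of $Q$. The map $u$ is 1-Lipschitz, so $\|u(w)-v\|\le\sqrt r/M$. Split the part of the cone over $Q$ that lies outside the ball into two cells: an outer cell, where $v^\top z\ge t+1/M$, and an inner cell containing the rest. The outer cell is convex, so (F1) applies to it.

The inner cell is the image of $Q\times[0,1)$ under

$$(w,y)\mapsto\rho\,u(w),\qquad\rho=t+\frac{y\,\ell(w)}M,\qquad\ell(w)=M\Big\{\frac{t+1/M}{v^\top u(w)}-t\Big\}.$$

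Using $v^\top u=1-\|u-v\|^2/2$ and $M\ge rt$, we get $1\le\ell\le3$ and $\|\nabla\ell\|\le8\sqrt r\,t$. The derivative of the map has norm at most $3/M$ in $y$ and at most $12t$ in $w$. After $Q$ is rescaled to a unit cube, the map is therefore $27/\Lambda$-Lipschitz.

In these coordinates, the conditional density is proportional to

$$\rho^{r-1}e^{-\rho^2/2}\,\ell(w)\,\|w\|^{-r}.$$

Since $t\le\rho\le t+3/t$, the ratio of its supremum to its infimum is bounded in terms of $r$, uniformly in $\Lambda$ and $t$. By (F1), the inner cell satisfies $\mathrm{LSI}(C_r/\Lambda^2)$. Choose $\Lambda$ so that this constant is at most one.

The cone has directional probability at least $c_rM^{1-r}$. Within it, the inner cell contains all radii in $[t,t+1/M)$, and the outer cell contains all radii above $t+3/M$. By the hazard bounds, both ranges have $\nu_t$-probability at least $c_r$. $\square$

**Proof of (a).** Condition on $\mathcal F$, the retained set and the discarded columns. This fixes $t$ and $d_0$. The retained inactive columns are then independent standard Gaussian vectors, each conditioned on $\|T_k\|>t$.

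Label these columns by the cells of Lemma 2. The count $d_j$ in cell $j$ is binomial, with mean

$$\mu_j\ge\mu:=c_rd_0t^{1-r}\ge c_rt.$$

The number of cells is at most $C_rt^{r-1}\le C_r\mu^{r-1}$.

Given also the labels, the statistics of these columns have a product law satisfying $\mathrm{LSI}(1)$. Columns with the same label are exchangeable. Lemma 1 therefore gives (9) for every cell, with $\sum_jq_j\le q$. The cells with $d_j\ge\mu_j/2$ contribute at most $\Gamma(2q^2/\mu+1/d)$ in total.

Any other cell contributes at most $d_j$. By the binomial Chernoff bound, the expected total from these cells is at most

$$\sum_j\mu_je^{-\mu_j/8}\le C_r\sum_j\mu_j^{-r}\le C_r/\mu.$$

Since $\Gamma\ge1$ and $q\ge1$, the two bounds prove (a).

**Proof of (b).** Use the same conditioning, now with $d_0=d$. Put $\delta=(1-\pi)/4$, and choose $R\ge2$ with $\Pr(2\chi_r>R)\le\delta$. Fix a unit vector $v$. Say that a variable qualifies in a half-sample if its statistic (3) lies within $2R$ of $tv$. The selector returns all qualifying variables if there are at most $q$, and none otherwise.

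Two points of norm at least $t$ in a ball of radius $2R$ have directions within $4R/t$ of each other. Every such ball therefore has $\nu_t$-probability at most $Ct^{1-r}$, where $C$ depends on $r$ and $\pi$. The noise in (3) is independent of $T_k$, so the same bound holds for the probability of qualifying.

Set $q=\lceil Cdt^{1-r}/\delta\rceil$. Since $d\ge t^r$, this is at most a constant multiple of $dt^{1-r}$. By Markov's inequality, the probability that $q$ or more variables other than $k$ qualify is at most $\delta$, independently of column $k$.

The event $\|T_k-tv\|\le2$ has probability at least $c_rt^{1-r}$. Indeed, it occurs when the direction is within $1/t$ of $v$ and the radius is at most $t+1$. Since $\epsilon\le1$, we have $\|S_b^{\pm1}\|\le2$. On this event, therefore, $\mathrm E(\widehat\Pi_k\mid T_k)\ge1-2\delta$. Markov's inequality applied to $1-\widehat\Pi_k$ gives $\Pr(\widehat\Pi_k\ge\pi\mid T_k)\ge1/2$. Summing over $k$,

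$$\mathrm E(F\mid\mathcal F,t)\ge c_rdt^{1-r}\ge c_{r,\pi}t^{r-1}q^2/d.\qquad\square$$

### B.5 Proof of Theorem 4

*The retained set.* Let $Y_c$ be the centred response matrix. Put $C_0=Y_c^\top Y_c/n$ and $H=Y_cC_0^{-1/2}/\sqrt n$. The $T_k$ are then independent $\mathcal N(0,\mathbb I_m)$ and independent of the responses.

In each marginal model, the maximum likelihood estimate of the mean is the least squares estimate, whatever the working covariance. The residual covariance is

$$C_k=C_0-w_kw_k^\top/n,\qquad w_k=\sqrt n\,C_0^{1/2}T_k/\|x_k-\bar x_k\mathbf 1\|.$$

For $0\le k\le p$, let $V_k$ minimize $\log\det U+\operatorname{tr}(U^{-1}C_k)$ over $U\in\mathcal V$. Evaluating each criterion at the other's minimizer shows that the likelihood ratio statistic $L_k$ satisfies

$$w_k^\top V_0^{-1}w_k\le L_k\le w_k^\top V_k^{-1}w_k.$$

Gaussian tail bounds give, uniformly in $k$,

$$\|T_k\|^2=O_P(\log p),\qquad\|x_k-\bar x_k\mathbf 1\|^2/n=1+O_P(a_n),\qquad\|C_k-V\|=O_P(a_n),$$

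where $a_n=\sqrt{2\log p/n}$. The loss $\operatorname{tr}(U^{-1}C_k)-\log\det(U^{-1}C_k)-m$ is $O_P(a_n^2)$ at $U=V$, and no larger at $U=V_k$. Hence $\|V_k-V\|=O_P(a_n)$ uniformly, and

$$\max_k\big|L_k-\|T_k\|^2\big|=O_P(a_n\log p)=o_P(1).$$

The gap between the $d$th and $(d+1)$th largest values of $\|T_k\|^2$ converges to an exponential variable with mean $2/d$. With probability tending to one, $\widehat{\mathcal B}$ therefore consists of the $d$ variables with the largest $\|T_k\|$. We work with that set. For its members, $\|T_k\|/\sqrt{2\log p}\to1$ in probability, and the directions $u_k=T_k/\|T_k\|$ are independent and uniform.

*One half-sample.* Take fresh independent vectors $\zeta_k\sim\mathcal N(0,\mathbb I_m)$ and put $g_k=(\mathbb I-HH^\top)x_k+H\zeta_k$. The $g_k$ are independent standard Gaussian vectors, independent of the responses and of all the $T_j$. Moreover, $x_k=g_k+H(T_k-\zeta_k)$. The half-sample covariances of the retained variables consequently satisfy

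$$\widehat{\mathrm{cov}}(x_j,x_k)=1\{j=k\}+o_P(1),\qquad\widehat{\mathrm{cov}}(y,x_k)=a_n\{V^{1/2}u_k+o_P(1)\}.$$

After profiling out $\tau$, criterion (6) is, up to a constant,

$$\tfrac12\beta^\top\Omega\beta-\sum_kc_k^\top\beta_k+\sum_{k,j}P_\lambda(|\beta_{kj}|),$$

where

$$\Omega=\mathbb I_d\otimes D^\top V^{-1}D+o_P(1),\qquad c_k=a_n\{D^\top V^{-1/2}u_k+o_P(1)\}.$$

With probability tending to one, this is strictly convex for all $\lambda$, under either penalty. Comparing its minimum with its value at zero gives $\sup_\lambda\|\widehat\beta(\lambda)\|=O_P(a_n)$.

By the optimality conditions, $\widehat\beta_k(\lambda)=0$ exactly when

$$\Big\|c_k-\sum_{j\ne k}\Omega_{kj}\widehat\beta_j(\lambda)\Big\|_\infty\le\lambda.$$

The sum is $o_P(a_n)$ uniformly in $\lambda$. Variable $k$ thus enters at the penalty level $a_n\{\lambda_k+o_P(1)\}$, where

$$\lambda_k=\|D^\top V^{-1/2}u_k\|_\infty.$$

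*Conclusion.* The $\lambda_k$ do not depend on the half-sample. They are i.i.d., with a law that does not depend on $n$ or $p$. This law has no atoms, because $m\ge2$ and each level set lies in finitely many hyperplane sections of the sphere.

Let $S^*$ index the $q$ largest $\lambda_k$. It follows that $\Pr\{\widehat S(I)=S^*\}\to1$. This probability is the same for each of the $2B$ half-samples, so the fraction of them that select $S^*$ tends to one in mean, whatever $B$ is. The frequencies therefore tend to one on $S^*$ and to zero elsewhere. Since $F\le d$, we conclude that $\mathrm EF\to q$. $\square$
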